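# Optimal Control of a One-Parameter Nonlinear Regression: A Smooth Peak of Known Height Is Almost Surely Missed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent chooses $x$ in a compact interval, earns $\phi(x-\theta)$ plus noise, and knows everything except the location $\theta$ of the peak. Suppose that $\phi$ is smooth with $\phi''<0$, that the prior has a smooth density, and that the noise has a known regular law (normal or logistic, for example). We show that, for every discount factor below one, every optimal Bayesian policy misses the peak with probability one. Beliefs converge to a law on exactly two points, and the action converges to a point strictly between them. Sequential least squares finds the peak with probability one. Both results hold for a wider class of one-parameter regressions in which the maximal reward is known.

## 1. Introduction

A producer may know what a technology can deliver long before knowing how to obtain it. Consider a plant with a single dial. At the setting $x$ its output is $y=\phi(x-\theta)+\varepsilon$, where $\phi$ is a known concave hill with its top at zero, $\varepsilon$ is noise, and the best setting $\theta$ is unknown. Each setting yields both output and evidence about $\theta$. The producer revises beliefs by Bayes' rule and maximizes expected discounted output. Does the dial eventually reach $\theta$?

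Kiefer and Nyarko (1989a) study the control of a general nonlinear regression. They show that beliefs and optimal actions converge, and leave open when the limit belief is a point mass at the truth. They also mention a cruder policy, which estimates the parameter by least squares and acts as if the estimate were correct. The dial is one of the smallest instances of their model that is really nonlinear, and there are good reasons to expect learning in it. There is one unknown, and no action is uninformative. Repeating any setting reveals $\phi(x-\theta)$, which leaves at most two candidates for $\theta$, and any other setting separates those two. Since the height of the peak is known, an agent who settles below it will even discover that fact.

This paper shows that the optimal agent nevertheless reaches the peak with probability zero. The assumptions are a smooth hill with $\phi''<0$, a prior with a smooth density, and a known error law satisfying a smoothness condition. The discount factor is any number below one, and the noise may be as small as we please. The agent ends with two candidates, one on each side of the limit action, weighted so that neither direction looks better. For a symmetric hill the weights are one half and the action is the midpoint. The least-squares policy, in contrast, converges to $\theta$ almost surely. We prove both statements for a class of regressions with known maximal reward. If instead the maximal reward has nonzero derivative at some parameter value, priors concentrated near that value lead to complete learning.

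Incomplete learning at a confounding action was studied by McLennan (1984), Easley and Kiefer (1988), Kiefer and Nyarko (1989b), and Harrison, Keskin and Zeevi (2012). Aghion, Bolton, Harris and Jullien (1991) show that the top of a smooth quasiconcave payoff is found when there is no noise. Failures of least-squares control are given by Lai and Robbins (1982) and, for one parameter and an uninformative action, by Keskin and Zeevi (2018). Our short argument for least squares follows the idea of Kumar and Becker (1982), whose bias toward parameters with high maximal reward is unnecessary when those rewards are equal.

The closest work is Kaji, Kandori and Yamamoto (2026a, b). For a linear regression with unknown intercept and slope, normal errors and a nondegenerate normal prior, they prove almost sure failure at regular parameters. Their results cover optimal policies and smooth rules, including certainty equivalence. In their model each action leaves a whole line of parameters unresolved, and the posterior is described by five numbers. The mechanism we use is the one they identify: the gap between the current action and an average of past actions evolves multiplicatively, and optimal experimentation barely disturbs it. The stability of such martingale dynamics also appears in Smith and Sørensen (2000). Here there is a single unknown, neither the prior nor the errors need be normal, and in general there is no finite sufficient statistic. The main new step is to construct an action about which the posterior is almost exactly balanced, apart from a one-signed tilt.

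## 2. The Problem: Peaks, Priors and Policies

Let $X$ be a compact interval. The parameter $\theta\in X$ has prior $\mu_0$. At each date $t=0,1,\dots$ the agent chooses $x_t\in X$ as a Borel function of past observations and then sees

$$y_t=g(x_t,\theta)+\varepsilon_t. \tag{2.1}$$

The errors are i.i.d. with known density $p$ and are independent of $\theta$. Utility is $u(x,y)$, and $R(x,\theta)=Eu(x,g(x,\theta)+\varepsilon)$ is the expected reward at a known parameter. "Smooth" means $C^\infty$.

**(A1)** $g$ and $R$ are smooth on $X\times X$, $R_{xx}<0$, and $R_x(\theta,\theta)=0$.

**(A2)** $g_\theta(x,\theta)=(x-\theta)k(x,\theta)$, with $k$ smooth and positive.

**(A3)** $p$ is smooth and positive, with mean zero and finite variance. Every derivative of order at least one of $\psi=-p'/p$ is bounded.

**(A4)** $\mu_0$ has a density that is smooth and positive on an open set of full prior probability.

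Assumption (A1) labels each parameter by its best action. Assumption (A2) gives $g_\theta(\theta,\theta)=0$, so by the envelope theorem the maximal reward $R(\theta,\theta)$ is constant. Assumption (A3) admits normal, logistic and finite-variance Student errors of any scale.

The dial satisfies (A1) and (A2), with $u=y$ and $g=\phi(x-\theta)$, where $\phi'(0)=0$ and $\phi''<0$. Another example is a monopolist who knows that demand is linear and that maximal revenue is one. There $X\subset(0,\infty)$, $u=xy$ and $g=2/\theta-x/\theta^2$.

Write $P$ for the joint law of the parameter and the data, and $P_\theta$ for the law given $\theta$. Let $P_t$ and $E_t$ denote conditioning on $y_0,\dots,y_{t-1}$, and let $\mu_t$ be the corresponding posterior. Put $r(x,\mu)=\int R(x,\theta)\,\mu(d\theta)$. For $\delta\in[0,1)$, let $V(\mu_0)$ be the supremum of $E\sum_t\delta^t r(x_t,\mu_t)$ over policies. A policy is *optimal* if almost surely, at every date,

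$$V(\mu_t)=r(x_t,\mu_t)+\delta E_tV(\mu_{t+1}). \tag{2.2}$$

For $\delta>0$ this is equivalent to attaining $V(\mu_0)$. For $\delta=0$ it means acting myopically at every date. Optimal policies exist by Kiefer and Nyarko (1989a, Theorem 3.1).

We record three consequences of the assumptions. Throughout, $C$ is a finite constant that may change from line to line.

First, $R_x(x,\theta)$ has the sign of $\theta-x$. The one-period optimum $\hat x_t$ therefore satisfies $r_x(\hat x_t,\mu_t)=0$, and, with uniform constants,

$$r(\hat x_t,\mu_t)-r(x,\mu_t)\asymp(x-\hat x_t)^2,\qquad |r_x(x,\mu_t)|\asymp|x-\hat x_t|. \tag{2.3}$$

Second, we may subtract the known number $g(x_t,x_t)$ from $y_t$, keeping $R$ unchanged. So we assume $g(x,x)=0$. Integrating (A2) then gives

$$g=-\tfrac12h^2,\qquad |g_x|+|g_\theta|\le C|x-\theta|, \tag{2.4}$$

where $h$ is smooth, $h(x,x)=0$ and $h_\theta>0$.

Third, since $\psi'$ is bounded, for all real $v$ and $y$,

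$$\frac{p(y-v)}{p(y)}=e^{v\psi(y)+O(v^2)},\qquad\text{and hence}\qquad Ee^{v\psi(\varepsilon)}\le e^{Cv^2}. \tag{2.5}$$

Differentiating $\int p(y-v)\,dy=1$ twice gives $I:=E\psi(\varepsilon)^2=E\psi'(\varepsilon)>0$. For $v$ in a bounded set there is $b>0$ such that

$$\int\sqrt{p(y-v)p(y)}\,dy\le e^{-bv^2},\qquad \int\frac{p(y-v)^2}{p(y)}\,dy\le e^{Cv^2}. \tag{2.6}$$

The second bound follows from (2.5). The first follows near $v=0$ from Fatou's lemma applied to the squared Hellinger distance divided by $v^2$, and elsewhere from continuity.

## 3. Convergence of Beliefs, Actions and Estimates

This section describes the possible limits of an optimal policy and settles the least-squares case. Let $\hat\theta_t$ be a measurable maximum likelihood estimate and $\bar x_t$ the mean of $x_0,\dots,x_{t-1}$. Define

$$\rho_t(\theta',\theta'')^2=\sum_{i<t}\{g(x_i,\theta')-g(x_i,\theta'')\}^2,\qquad S_t(c)=1+\sum_{i<t}(x_i-c)^2,\qquad S_t=S_t(\bar x_t).$$

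Call a sequence of events *negligible* if their probabilities are $O(t^{-m})$ for every $m$.

**Lemma 3.1.** *Assume (A1) and (A3). Under any policy, the failure of each of the following is negligible:*

*(a) $\max_{i<t}|\psi(y_i)|\le\log t$;*

*(b) $\rho_t(\hat\theta_t,\theta)\le\log t$;*

*(c) $\big|\sum_{i<t}(x_i-\bar x_t)\,\psi^{(j)}(y_i+s/2)\big|\le S_t\log^3t$ for $j=1,2$ and all $s\in[0,1]$.*

**Proof.** We work under $P_\theta$, with bounds uniform in $\theta$. Part (a) follows from (2.5) and $|\psi(y_i)-\psi(\varepsilon_i)|\le C$.

Let $\Lambda_t(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$. By (2.6), the exponential of $\frac12\log\Lambda_t(\theta')+b\rho_t(\theta',\theta)^2$ is a supermartingale. Outside a negligible event, this exponent is therefore at most $\frac b2\log^2t$ at every point of a grid of mesh $t^{-2}$. Under (a) it is Lipschitz in $\theta'$ with constant $Ct\log t$. Since $\Lambda_t(\hat\theta_t)\ge1$, part (b) follows.

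For (c), put $\chi(v)=E\psi^{(j)}(\varepsilon+v+s/2)$. The variables $\zeta_i=\psi^{(j)}(y_i+s/2)-\chi(g(x_i,\theta))$ are bounded martingale differences. For fixed $(c,s)$, Hoeffding's lemma shows that $\exp\{\pm\sum(x_i-c)\zeta_i-CS_t(c)\}$ is a supermartingale. The same grid argument gives

$$\Big|\sum_{i<t}(x_i-c)\zeta_i\Big|\le CS_t(c)+\log^2t$$

for all $(c,s)\in X\times[0,1]$, outside a negligible event. Take $c=\bar x_t$. The remaining sum $\sum(x_i-\bar x_t)\chi(g(x_i,\theta))$ is $O(S_t)$, because $\chi$ is Lipschitz and $\sum(x_i-\bar x_t)=0$. ∎

The next result is essentially Theorems 4.1 and 5.1 of Kiefer and Nyarko (1989a).

**Theorem 3.2.** *Assume (A1) and (A3). For any prior and any optimal policy, almost surely $\mu_t$ converges weakly to a limit $\mu_\infty$, and $x_t$ and $\hat x_t$ converge to a common limit $x_\infty$. Moreover,*

$$r_x(x_\infty,\mu_\infty)=0,\qquad \mu_\infty\{\theta':g(x_\infty,\theta')=g(x_\infty,\theta)\}=1. \tag{3.1}$$

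**Proof.** Beliefs converge by the martingale convergence theorem. By strict concavity, $\hat x_t$ converges to the zero $x_\infty$ of $r_x(\cdot,\mu_\infty)$. Repeating $\hat x_t$ forever is feasible, so $(1-\delta)V(\mu_t)\ge r(\hat x_t,\mu_t)$. With (2.2) this gives

$$r(\hat x_t,\mu_t)-r(x_t,\mu_t)\le\delta\{E_tV(\mu_{t+1})-V(\mu_t)\}.$$

The expectations on the right telescope. By (2.3), $\sum(x_t-\hat x_t)^2<\infty$ almost surely, so $x_t\to x_\infty$.

The expectation of $\mu_t\{\rho_t(\cdot,\hat\theta_t)>\log t\}$ is the probability that Lemma 3.1(b) fails. By Borel–Cantelli, $\mu_t\{\rho_t(\cdot,\theta)\le2\log t\}\to1$. Also $\rho_t(\theta',\theta)^2/t\to\{g(x_\infty,\theta')-g(x_\infty,\theta)\}^2$ uniformly in $\theta'$. This proves (3.1). ∎

Suppose for a moment that (A2) is replaced by $g_\theta(\theta_0,\theta_0)\ne0$, as happens when the maximal reward has nonzero derivative at $\theta_0$. If the prior is carried by a short interval about $\theta_0$, then $x_\infty$ lies in that interval and $g(x_\infty,\cdot)$ is one-to-one on it. By (3.1), learning is then complete. From now on (A2) is in force.

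**Theorem 3.3.** *Assume (A1)–(A3). For $t\ge1$, let $x_t$ be a measurable minimizer over $X$ of $\sum_{i<t}\{y_i-g(x_i,\cdot)\}^2$. Then $P_\theta(x_t\to\theta)=1$ for every $\theta\in X$.*

**Proof.** Comparing the sums of squares at $x_t$ and $\theta$ gives

$$\rho_t(x_t,\theta)^2\le2\sup_{\theta'}\Big|\sum_{i<t}\varepsilon_i\{g(x_i,\theta')-g(x_i,\theta)\}\Big|=o(t)\quad\text{a.s.}$$

The last step uses the martingale strong law on finite grids, the Lipschitz continuity of $g$, and $\sum_{i<t}|\varepsilon_i|=O(t)$.

If $a\ne\theta$, then $g(a,a)>g(a,\theta)$. So $a$ has a neighborhood $U$ such that $g(x,x')-g(x,\theta)\ge1/C$ for $x,x'\in U$. Whenever $x_t\in U$, the number of earlier visits to $U$ is at most $C\rho_t(x_t,\theta)^2=o(t)$. Visits to $U$ thus have frequency zero. By compactness, the empirical law of the actions converges to the point mass at $\theta$. Hence $\rho_t(\theta',\theta)^2/t\to g(\theta,\theta')^2$ uniformly, so $g(\theta,x_t)\to0$ and $x_t\to\theta$. ∎

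## 4. Balance of the Process $\{\mu_t\}$

Assume (A1)–(A4) and fix an optimal policy. Fix an interior point $\theta_0$ near which the prior density is smooth and positive. We study the posterior on the event

$$\mathcal L=\{x_\infty=\theta,\ |\theta-\theta_0|<\eta/2\}.$$

Section 5 will show that $P(\mathcal L)=0$ for small $\eta>0$.

Constants may depend on the model, the prior, $\delta$ and $\theta_0$, but not on $\eta$ or the date. All statements are for small $\eta$ and for dates that are large given $\eta$. We write $A\lesssim B$ for $A\le CB(\log t)^C$. At date $t$, the symbol $O_*(B)$ denotes a quantity bounded in absolute value by $CBe^{C|\psi(y_t)|}$. If $B$ is known before $y_t$ is seen, (2.5) bounds each conditional $L^m$ norm of such a quantity by $C_mB$. Put

$$H=-R_{xx}(\theta_0,\theta_0)=R_{x\theta}(\theta_0,\theta_0)>0,\qquad k_0=k(\theta_0,\theta_0)=g_{x\theta}(\theta_0,\theta_0)>0.$$

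**The imbalance.** Given an action $c$, use $z=h(c,\theta)$ as a coordinate for the parameter, with inverse $\vartheta(c,z)$. Observations at $c$ depend on the parameter only through $s=z^2$. We restrict $c$ to a small fixed interval $N$ about $\theta_0$, and $|z|$ to be at most a small fixed $z_0\le1$. There the signed measure $R_x(c,\theta)\mu_t(d\theta)$ is a positive multiple of

$$z\,e^{L_t(c,z)}dz,\qquad L_t(c,z)=L_0(c,z)+\sum_{i<t}\log p\big(y_i-g(x_i,\vartheta(c,z))\big). \tag{4.1}$$

The function $L_0$ is smooth, because $R_x(c,\vartheta(c,z))/z$ and the prior density of $z$ are smooth and positive.

For smooth $F(c,z)$, define $F^o(c,z^2)=\{F(c,z)-F(c,-z)\}/2z$. This is smooth in $(c,s)$, and each of its derivatives is bounded in terms of finitely many derivatives of $F$ (Whitney, 1943). To see this, iterate the identity $\Phi'(z^2)=\frac12\int_0^1G''(\lambda z)\,d\lambda$ for a smooth even function $G(z)=\Phi(z^2)$.

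Let $A=F^o$ for $F=g_x(c,\vartheta(c,z))$. Since $A(c,0)=k(c,c)/h_\theta(c,c)>0$, we may assume $A\ge1/C$. The *imbalance* is $\Omega_t=L_t^o/A$. Expand the $i$th term of (4.1) in $\xi_i=x_i-c$. Its leading term $\log p(y_i+s/2)$ is even in $z$, so Taylor's formula gives

$$\Omega_t(c,s)=\Omega_0(c,s)+\sum_{i<t}\big\{\xi_i\,\psi(y_i+s/2)+\xi_i^2\,\omega_i(c,s)\big\}. \tag{4.2}$$

By (A3), $\omega_i$ and its derivatives of order at most two are bounded by $C(1+|\psi(y_i)|)$.

If $\Omega_t(c,\cdot)$ vanished identically, $c$ would be the one-period optimum and would remain so whatever was observed at $c$. We shall choose $c$ to make $\Omega_t(c,\cdot)$ nearly constant on the relevant range of $s$.

**Regular and safe dates.** Let $T_0=2$ and $T_{n+1}=\lceil T_n^{1.02}\rceil$. The following definitions refer to one block, with $T=T_n$ and $T'=T_{n+1}$. For $T\le t\le2T'$ put

$$s^*=-\frac2T\sum_{i<T}g(x_i,\hat\theta_T)\ge0,$$

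$$K_t=\{\theta':|\theta'-\theta_0|\le\eta,\ \rho_t(\theta',\hat\theta_t)\le\log t,\ \rho_T(\theta',\hat\theta_T)\le\log T\}.$$

Call $t$ *regular* if (a) and (c) of Lemma 3.1 hold, $\mu_t(K_t)\ge1-t^{-20}$, $s^*\le\eta$, and

$$\frac1t\sum_{i<t}\psi(y_i)^2\le I+1,\qquad \Big|\frac1t\sum_{i<t}\psi'(y_i)-I\Big|\le\eta,\qquad \frac1t\sum_{i<t}(x_i-\theta_0)^2\{1+\psi(y_i)^2\}\le(1+I)\eta^2. \tag{4.3}$$

Call $t\in[T,T']$ *safe* if, with $P_t$-probability at least $1-t^{-10}$, every date in the window $[t,t+\log^2t]$ is regular. Both properties are determined by $y_0,\dots,y_{t-1}$, and a safe date is regular.

**Lemma 4.1.** *Almost surely on $\mathcal L$, for all large $n$, every date in $[T_n,T_{n+1}]$ is safe.*

**Proof.** Let $B_t$ be the event that, at some date $j$ in the window, (a) or (c) fails or one of the two $\rho$-constraints in $K_j$ excludes $\mu_j$-mass greater than $j^{-100}$. These events are negligible by Lemma 3.1 and Markov's inequality. A second use of Markov's inequality, with Borel–Cantelli, shows that almost surely $P_t(B_t)\le t^{-11}$ for all large $t$. In particular, date $t$ itself then passes these tests.

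On $\mathcal L$, $\rho_t(\theta',\theta)^2/t\to g(\theta,\theta')^2$ uniformly, and the limit is positive for $\theta'\ne\theta$. By (b), the constraint $\rho_t(\theta',\hat\theta_t)\le\log t$ eventually implies $|\theta'-\theta_0|\le\eta$. So $\mu_t\{|\theta'-\theta_0|>\eta\}\le t^{-100}$. This mass is a martingale, and it stays below $t^{-50}$ with $P_t$-probability at least $1-t^{-50}$.

Finally, $y_i-\varepsilon_i\to0$ on $\mathcal L$. Hence $s^*\to0$ by (b), and the three averages in (4.3) tend to $I$, $I$ and $(1+I)(\theta-\theta_0)^2$. These limits satisfy (4.3) strictly. Outside $B_t$, the averages change by $o(1)$ across the window. ∎

Define $\Psi_t(c)=2\,\partial_s\Omega_t(c,s^*)$.

**Lemma 4.2.** *At a regular date, $\Psi_t$ has a unique zero $c_t$ in $N$. It satisfies $|c_t-\theta_0|\le C\eta$ and*

$$S_t(c_t)\le CS_t,\qquad \sup_s|\partial_s^2\Omega_t(c_t,s)|\lesssim S_t. \tag{4.4}$$

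*If $t+1$ is also regular and $\xi=x_t-c_t$, then*

$$c_{t+1}-c_t=\frac{\xi}{It}\Big\{\psi'(y_t)+O\big(\eta+|\xi|(1+|\psi(y_t)|)\big)\Big\}. \tag{4.5}$$

**Proof.** By (4.2), (4.3) and the Cauchy–Schwarz inequality,

$$\Psi_t(\theta_0)=O(\eta t),\qquad \Psi_t'(c)=-It+O\big((\eta+|c-\theta_0|)t\big).$$

For $N$ small, this gives the existence, uniqueness and location of $c_t$. With $\xi_i=x_i-c_t$, the equation $\Psi_t(c_t)=0$ reads

$$(c_t-\bar x_t)\sum\psi'(y_i+s^*/2)=\sum(x_i-\bar x_t)\psi'(y_i+s^*/2)+O\Big(1+\sum\xi_i^2(1+|\psi(y_i)|)\Big). \tag{4.6}$$

The sum on the left is at least $It/2$. Cauchy–Schwarz and (4.3) give

$$t|c_t-\bar x_t|\le C\sqrt{tS_t}+C\eta\sqrt{tS_t(c_t)}.$$

Since $S_t(c_t)=S_t+t(c_t-\bar x_t)^2$, the first part of (4.4) follows. Using (a) and (c) in (4.6) now gives $t|c_t-\bar x_t|\lesssim S_t$. By (c) again, $|\sum\xi_i\psi''(y_i+s/2)|\lesssim S_t$. Differentiating (4.2) twice proves the second part of (4.4).

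Lastly, $\Psi_{t+1}(c_t)=\xi\psi'(y_t+s^*/2)+O(\xi^2(1+|\psi(y_t)|))$, and $\Psi_{t+1}'=-It(1+O(\eta))$ between $c_t$ and $c_{t+1}$. This proves (4.5). ∎

We call $c_t$ the *center*. Let $M_t=r_x(c_t,\mu_t)$ be the expected marginal reward there, and set $M_t=0$ at irregular dates. The next theorem says that news about this marginal reward is proportional to quantities that vanish at the center, up to an error much smaller than $1/t$.

**Theorem 4.3.** *Let $t$ be regular and $\xi=x_t-c_t$. Let $\sigma_t^2\le\eta^2$ be the variance of $\mu_t$ conditioned on $K_t$. Then*

$$r_x(c_t,\mu_{t+1})-M_t=Hk_0\sigma_t^2\,\xi\,\{\psi(y_t)+O_*(\eta+|\xi|)\}+O_*\big(t^{-0.4}|M_t|+t^{-1.47}\big). \tag{4.7}$$

**Proof.** Write $c=c_t$, $f=R_x(c,\cdot)$ and $s(\cdot)=-2g(c,\cdot)$. Let $d$ be the diameter of $K_t$, and let $J$ be the smallest interval containing $s(K_t)$. Note that $\max J\le C\eta^2<z_0^2$.

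*Step 1.* We show that

$$d^2S_t\lesssim1,\qquad |J|\lesssim t^{-1/2}. \tag{4.8}$$

Take $\theta'<\theta''$ in $K_t$, so that $\rho_t(\theta',\theta'')\le2\log t$. By (A2), the function $\{g(x,\theta'')-g(x,\theta')\}/(\theta''-\theta')$ of $x$ vanishes at some $x^0\in(\theta',\theta'')$. Its derivative is at least $1/C$ on a fixed neighborhood of $\theta_0$, and outside that neighborhood its absolute value is at least $1/C$. Its absolute value is thus at least $|x-x^0|/C$ on all of $X$. Hence $(\theta''-\theta')^2S_t(x^0)\lesssim1$, which gives the first bound. For the second, compare $c$ with each $x_i$ and average over $i<t$:

$$|g(c,\theta'')-g(c,\theta')|\le t^{-1/2}\big\{\rho_t(\theta',\theta'')+Cd\sqrt{S_t(c)}\big\}\lesssim t^{-1/2}.$$

*Step 2.* Let $\nu$ be the image of the signed measure $f\,d\mu_t$ under $s$, restricted to $J$. We show that its total variation satisfies

$$\|\nu\|\le|M_t|+C(\log t)^C/T. \tag{4.9}$$

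By (4.1), the pair $\pm z$, with $z>0$, contributes to $\nu$ in proportion to

$$z\big(e^{L_t(c,z)}+e^{L_t(c,-z)}\big)\tanh\{zA(c,z^2)\,\Omega_t(c,z^2)\}. \tag{4.10}$$

If $K_t$ lies on one side of $c$, then $f$ has one sign on $K_t$. If $\Omega_t(c,\cdot)$ has no zero in $J$, then $\nu$ has one sign. In either case $\|\nu\|\le|M_t|+Ct^{-20}$.

In the remaining case, $|\theta'-c|\le d$ on $K_t$. Hence $|J|\le\max J\le Cd^2\lesssim1/S_t$. For $\theta'\in K_t$, (2.4) gives

$$|g(x_i,\theta')-g(c,\theta')|\le C|x_i-c|\,(d+|x_i-c|).$$

Average this over $i<T$ and use $\rho_T(\theta',\hat\theta_T)\le\log T$. The result is

$$\max_J|s-s^*|\lesssim T^{-1/2}+d\sqrt{S_t/T}+S_t/T\lesssim T^{-1/2}+S_t/T.$$

Now $\Omega_t(c,\cdot)$ has a zero in $J$, and its derivative vanishes at $s^*$. By (4.4),

$$\max_J|\Omega_t(c,\cdot)|\lesssim S_t\,|J|\,(T^{-1/2}+S_t/T)\lesssim S_t/T.$$

The last step uses $|J|\lesssim t^{-1/2}$ for the first term and $|J|\lesssim1/S_t$ for the second. Since $|f|\le C|z|$, formula (4.10) gives

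$$\|\nu\|\le C(\max J)\max_J|\Omega_t(c,\cdot)|\lesssim1/T.$$

This proves (4.9).

*Step 3.* Let $q(v)=p(y_t-v)/p(y_t)$. For bounded $v$, each of $q$, $1/q$, $q'$ and $q''$ is $O_*(1)$. Also $q(0)=1$ and $q'(0)=\psi(y_t)$. Put $F=q(g(c,\cdot))$ and $D=q(g(x_t,\cdot))-F$. By Bayes' rule, the left side of (4.7) equals

$$\frac{\operatorname{Cov}_{\mu_t}(f,F)+\operatorname{Cov}_{\mu_t}(f,D)}{\int(F+D)\,d\mu_t}.$$

The reciprocal of the denominator is $1+O_*(\eta+|\xi|)$.

The function $F$ depends only on $s$, with Lipschitz constant $O_*(1)$. By (4.8), (4.9) and $1/T\le Ct^{-0.98}$,

$$\operatorname{Cov}_{\mu_t}(f,F)=O_*\big(|J|\,\|\nu\|+t^{-20}\big)=O_*\big(t^{-0.4}|M_t|+t^{-1.47}\big).$$

On $[\theta_0-\eta,\theta_0+\eta]$ we have $f'=H+O(\eta)$ and

$$D'=\int_c^{x_t}\{q'(g)g_{x\theta}+q''(g)g_xg_\theta\}\,dx=\xi\{k_0\psi(y_t)+O_*(\eta+|\xi|)\}.$$

Conditioning on $K_t$ changes $\operatorname{Cov}_{\mu_t}(f,D)$ by $O_*(t^{-20})$. The conditional covariance is half the mean of $\{f(\theta')-f(\theta'')\}\{D(\theta')-D(\theta'')\}$ over two independent draws. Substituting the two derivative estimates gives the first term of (4.7). ∎

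## 5. Optimization and the Two-Point Limit Belief

Theorem 3.2 leaves two possibilities: the agent reaches the peak, or settles between two candidates. Only the second occurs.

**Theorem 5.1.** *Assume (A1)–(A4). For every $\delta\in[0,1)$ and every optimal policy, the following hold with $P$-probability one.*

*(i) $x_\infty\ne\theta$.*

*(ii) The support of $\mu_\infty$ consists of $\theta$ and one other point $\theta'$. They lie on opposite sides of $x_\infty$, and $g(x_\infty,\theta')=g(x_\infty,\theta)$.*

*(iii) The mass $w$ at $\theta$ solves $wR_x(x_\infty,\theta)+(1-w)R_x(x_\infty,\theta')=0$.*

*In particular, if $u=y$ and $g=\phi(x-\theta)$ with $\phi$ even, then $x_\infty=(\theta+\theta')/2$ and $w=1/2$.*

The proof uses three lemmas, in the setting of Section 4. The first bounds deliberate experimentation.

**Lemma 5.2.** *At a safe date, $|x_t-\hat x_t|\le C(\eta|M_t|+t^{-1.47})$.*

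**Proof.** Let $\tau$ be the first date after $t$ that is irregular or exceeds $t+\log^2t$. For $t\le j<\tau$, put

$$a_j=\hat x_j-c_j,\qquad e_j=x_j-\hat x_j,\qquad b_j=\eta(|a_j|+|e_j|)+t^{-1.47}.$$

By (2.3), $|a_j|\asymp|M_j|$ and $|\hat x_{j+1}-\hat x_j|\le C|r_x(\hat x_j,\mu_{j+1})-r_x(\hat x_j,\mu_j)|$. The function $R_x(\hat x_j,\cdot)-R_x(c_j,\cdot)$ varies by at most $C\eta|a_j|$ over $K_j$. Thus (4.7) and (4.5) give, on $\{j+1<\tau\}$,

$$|\hat x_{j+1}-\hat x_j|+|a_{j+1}-a_j|\le Cb_je^{C|\psi(y_j)|}. \tag{5.1}$$

For a process $v$, define

$$\|v\|^2=\sum_{m\ge0}\delta^mE_t[v_{t+m}^2;\,t+m<\tau].$$

Sum the increments in (5.1) and apply Minkowski's inequality. Convolution with the summable sequence $(\delta^{m/2})$ is bounded on $\ell^2$, so

$$\|\hat x-\hat x_t\|+\|a-a_t\|\le C\|b\|. \tag{5.2}$$

The optimal continuation is at least as good as repeating $\hat x_t$. Since beliefs are a martingale, this says

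$$\sum_m\delta^mE_t\,r(x_{t+m},\mu_{t+m})\ge\sum_m\delta^mE_t\,r(\hat x_t,\mu_{t+m}).$$

Subtract both sides from $\sum_m\delta^mE_t\,r(\hat x_{t+m},\mu_{t+m})$ and use (2.3). By safety, dates from $\tau$ onward contribute at most $C(t^{-10}+\delta^{\log^2t})$. Therefore $\|e\|\le C\|\hat x-\hat x_t\|+Ct^{-5}$. Together with (5.2), this yields

$$\|e\|+\|a-a_t\|\le C\eta\big(\|e\|+\|a-a_t\|+|a_t|\big)+Ct^{-1.47}.$$

For small $\eta$, the norms on the right can be absorbed on the left. Since $|e_t|\le\|e\|$, the lemma follows. ∎

**Lemma 5.3.** *Let $\kappa=1/1.02$. At a safe date,*

$$E_t|M_{t+1}|^\kappa\le(1+1/t)^{-0.9\kappa}|M_t|^\kappa+Ct^{-1.45\kappa}.$$

**Proof.** Both $c_t$ and $\hat x_t$ lie within $C\eta$ of $\theta_0$. In that range, $r_{xx}(\cdot,\mu_j)=-H+O(\eta)$ at any regular date $j$. By Lemma 5.2, $\xi=x_t-c_t$ satisfies

$$H\xi=M_t(1+O(\eta))+O(t^{-1.47}),\qquad|\xi|\le C\eta. \tag{5.3}$$

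If $t+1$ is regular, then

$$M_{t+1}=r_x(c_t,\mu_{t+1})-(H+O(\eta))(c_{t+1}-c_t), \tag{5.4}$$

and otherwise $M_{t+1}=0$. When $|M_t|\le t^{-1.45}$, formulas (4.5) and (4.7) give $M_{t+1}=O_*(t^{-1.45})$, which suffices.

Suppose $|M_t|>t^{-1.45}$. Then (5.4) becomes $M_{t+1}=M_t(1+\zeta)$ with $\zeta=\zeta_1+\zeta_2$, where

$$\zeta_1=\frac{r_x(c_t,\mu_{t+1})-M_t}{M_t}=\gamma\{\psi(y_t)+O_*(\eta)\}+O_*(t^{-0.02}),\qquad \gamma=k_0\sigma_t^2\le C\eta^2,$$

$$\zeta_2=-\frac{\psi'(y_t)+O_*(\eta)}{It}.$$

If $t+1$ is irregular, define $\zeta_2=-\psi'(y_t)/(It)$. Then $|M_{t+1}|\le|M_t|\,|1+\zeta|$ in every case.

The martingale property gives $E_t\zeta_1=0$ exactly. Both $E_t\psi'(y_t)$ and $E_t\psi(y_t)^2$ equal $I+O(\eta)$. Hence

$$E_t\zeta=-\frac{1+O(\eta)}t,\qquad (E_t\zeta^2)^{1/2}\ge\frac\gamma C-Ct^{-0.02},\qquad E_t\zeta^{100}\le C(\gamma^{100}+t^{-2}).$$

Because $\kappa<1$, there are positive constants $C_1$ and $C_2$ such that

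$$|1+v|^\kappa\le1+\kappa v-C_1v^2+C_2v^{100}\quad\text{for all real }v.$$

This follows from Taylor's formula for $|v|\le\frac12$, and by taking $C_2$ large otherwise.

Put $v=\zeta$. If $\gamma$ exceeds a large constant times $t^{-0.02}$, the last two terms together have nonpositive conditional mean, since $\gamma\le C\eta^2$ is small. Otherwise their mean is at most $Ct^{-2}$. In both cases,

$$E_t|1+\zeta|^\kappa\le1-\kappa(1-C\eta)/t+Ct^{-2}\le(1+1/t)^{-0.9\kappa}.\qquad∎$$

The third lemma says that actions with little dispersion cannot locate the peak precisely.

**Lemma 5.4.** *As $T\to\infty$, $P\{|\hat x_T-\theta|\le T^{-1/3},\ S_T(\hat x_T)\le T^{1/4}\}\to0$.*

**Proof.** For fixed $\theta$, let $B_\theta$ be this event, viewed as a set of histories. Let $|\theta'-\theta|\le T^{-1/4}$. On $B_\theta$, (2.4) gives

$$\rho_T(\theta,\theta')^2\le CT^{-1/2}\{S_T(\hat x_T)+T^{1/2}\}\le C.$$

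Let $\Lambda$ be the likelihood ratio of $\theta$ to $\theta'$ at date $T$. By (2.6), $\Lambda^2e^{-C\rho_T(\theta,\theta')^2}$ has $P_{\theta'}$-mean at most one. Cauchy–Schwarz then gives $P_\theta(B_\theta)^2\le CP_{\theta'}(B_\theta)$.

A given history belongs to $B_\theta$ only for $\theta$ in an interval of length $2T^{-1/3}$. By Fubini's theorem, for each $\theta'$,

$$\int_{|\theta-\theta'|\le T^{-1/4}}P_\theta(B_\theta)^2\,d\theta\le CT^{-1/3}.$$

Covering $X$ by $CT^{1/4}$ such intervals gives $\int_XP_\theta(B_\theta)^2d\theta\le CT^{-1/12}$. So $P_\theta(B_\theta)\to0$ in Lebesgue measure. The claim follows because $\mu_0$ has a density. ∎

**Proof of Theorem 5.1.** We first show that $P(\mathcal L)=0$. In a block $[T,T']$, consider the process $\{(t/T)^{0.9}|M_t|\}^\kappa$, stopped at the first unsafe date. By Lemma 5.3 its conditional increments are bounded above by deterministic numbers whose sum is at most

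$$C(T'/T)^{0.9\kappa}\,T^{1-1.45\kappa}\le CT^{-0.412\kappa}\le T^{-0.4\kappa}.$$

Adding the unspent part of this sum makes the process a nonnegative supermartingale. By the maximal inequality, outside an event of probability at most $2(\log T)^{-\kappa}$ we have, up to the stopping date,

$$|M_t|\le B\,(T/t)^{0.9},\qquad B=(|M_T|+T^{-0.4})\log T. \tag{5.5}$$

These probabilities are summable over blocks, since $\log T_n\asymp1.02^n$. By Borel–Cantelli and Lemma 4.1, almost surely on $\mathcal L$, (5.5) holds throughout every late block.

In such a block, (2.3) and Lemma 5.2 give $|\hat x_t-c_t|+|x_t-c_t|\le CB(T/t)^{0.9}$. By (4.5), $|c_{t+1}-c_t|\lesssim B(T/t)^{0.9}/t$. Summing from $t$ to $T'$ yields

$$|\hat x_t-\hat x_{T'}|+|x_t-\hat x_{T'}|\lesssim B\,(T/t)^{0.9}.$$

Put $Q_n=S_{T_n}(\hat x_{T_n})$. Then

$$Q_{n+1}\le2Q_n+2T(\hat x_T-\hat x_{T'})^2+\sum_{T\le t<T'}(x_t-\hat x_{T'})^2\lesssim Q_n+TB^2.$$

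By (2.3) and (4.4),

$$TM_T^2\le CT(\hat x_T-c_T)^2\le C\{S_T(\hat x_T)+S_T(c_T)\}\le CQ_n.$$

Consequently, for all large $n$,

$$Q_{n+1}\le C(\log T_n)^C\,(Q_n+T_n^{1/5}).$$

The product of the factors $C(\log T_j)^C$ over $j\le n$ is $e^{O(n^2)}=T_n^{o(1)}$. So $Q_n\le T_n^{1/4}$ eventually. It follows that

$$T_n(\hat x_{T_n}-\hat x_{T_{n+1}})^2\le2Q_n+2Q_{n+1}\le CT_n^{0.255}.$$

On $\mathcal L$ we have $\hat x_t\to\theta$, so for large $n$,

$$|\hat x_{T_n}-\theta|\le C\sum_{j\ge n}T_j^{-0.37}\le T_n^{-1/3}.$$

Thus, almost surely on $\mathcal L$, the event of Lemma 5.4 occurs at $T=T_n$ for all large $n$. Fatou's lemma gives $P(\mathcal L)=0$.

Each admissible $\theta_0$ has its own $\eta$. By (A4), countably many of the intervals $|\theta-\theta_0|<\eta/2$ cover a set of full prior probability. This proves (i).

By (A2), $g(x_\infty,\cdot)$ is strictly increasing to the left of $x_\infty$ and strictly decreasing to the right. The level set in (3.1) therefore contains $\theta$ and at most one other point, which lies on the other side of $x_\infty$. Since $R_x(x_\infty,\cdot)$ is negative on the left and positive on the right, the equation $r_x(x_\infty,\mu_\infty)=0$ forces both points to be present with positive mass. This proves (ii) and (iii). The last assertion follows by symmetry. ∎

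By Fubini's theorem, the conclusions also hold $P_\theta$-almost surely for $\mu_0$-almost every $\theta$. Under any optimal policy, the per-period expected reward converges almost surely to a number strictly below the known maximum. Under least squares it converges to the maximum.

## 6. Conclusion

We have studied an agent who controls a smooth regression with one unknown parameter and a known maximal reward. Under (A1)–(A4), optimal discounted control almost surely ends between the true parameter and one rival that fits the limit action equally well. The agent knows that the action is wrong under both, and keeps it because the two candidates pull in opposite directions with equal force. Least squares escapes because it commits to one candidate and thereby tests it.

The proof uses a scalar action, a known error law, a smooth prior density and an exactly constant maximal reward. We make no claim about several actions, or about a maximal reward that is only nearly constant.
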